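# EXPANSION IMPLIES ROUTING: EVERY WIDE STACK OF EXPANDER MASKS IS A PERMUTATION NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse networks are often given expander masks because these mix information quickly. Mixing appears weaker than routing: a Ramanujan mask of width seven is known to miss some permutations of its neurons at every depth. We prove that this separation disappears at large width. Take any sequence of regular masks of sufficiently large width $n$, with normalised second singular values at most $\lambda$, where $\lambda$ is bounded away from one. Then $O(1+\log n/\log(1/\lambda))$ layers route all $n!$ permutations along vertex-disjoint paths. The masks may differ from layer to layer and need contain no switches or short cycles, and every neuron is occupied throughout. For Ramanujan masks of every degree $m\ge3$, the depth is $\Theta(\log n/\log m)$, which is optimal. Consequently, ReLU networks on any such mask sequence compute exactly the same functions on the cube as dense networks of the same width. The proof combines a method for steering a constant fraction of the values through a fully occupied network with a theorem in group theory: a product of boundedly many $\varepsilon n$-transitive sets of permutations contains a coset of the alternating group.

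## 1 INTRODUCTION

This article asks what the spectrum of a sparse mask guarantees about the computations it supports. Expander layers have been proposed as replacements for dense layers [21], and the Ramanujan property has been used to guide pruning [20]. Both practices select a mask by its expansion and expect that nothing essential is lost.

The paper [3] examines this expectation. It designs a three-regular expander mask that contains switches, routes every permutation on it in $O(\log^2n)$ layers, and deduces exact representation of ReLU networks. It also shows that the Heawood graph, a Ramanujan mask of width seven, routes no odd permutation however often it is repeated. Expansion and routing are therefore treated there as separate requirements. Logarithmic routing at degree three, and representation on generic expander masks, are left open.

There is reason to doubt that a generic expander can route. When all $n$ neurons carry values, every layer must apply a perfect matching. If the mask has logarithmic girth, any two of its perfect matchings differ at $\Omega(\log n)$ neurons. No value can wait, no two values can be exchanged locally, and the next mask need not be able to undo a move. **We show that a spectral gap is nevertheless sufficient** once the width exceeds a constant.

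### 1.1 Main results

- **Every wide expander stack routes every permutation.** The depth needed is $O(1+\log n/\log(1/\lambda))$, uniformly in the degrees (Theorem 3.1). This is optimal up to an absolute constant for Ramanujan masks, and the Heawood graph is one of finitely many Ramanujan exceptions (Corollary 3.2).
- **Control of a fraction of the values gives control of all.** A product of $O_\varepsilon(1)$ arbitrary $\lfloor\varepsilon n\rfloor$-transitive subsets of $\mathrm{Sym}(n)$ contains a coset of $\mathrm{Alt}(n)$ (Theorem 3.4).
- **Expander masks cost no width.** Every dense ReLU network of width $n$ is represented exactly on every sequence of expander masks of the same large width $n$ (Theorem 4.1).

### 1.2 Relation to earlier work

Classical permutation networks and nonblocking networks have a designed wiring [5, 9, 4]. Routing on a given expander was studied by Alon, Chung and Graham [2], in a model where values may wait or be swapped across an edge. For sufficiently strong expanders, Nenadov [18] obtained in that model the depth that we obtain here. These proofs exchange two values by running a schedule forwards and then backwards, which restores all other values. A general stack offers no such reversal. Chojecki [7] showed, in an edge-disjoint model, that routing depth cannot be bounded in terms of the depth needed for pairwise connectivity. We know of no earlier result that derives routing of all permutations through a stack, at any depth, from a spectral gap alone.

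Our group-theoretic argument has two sources. Gowers and Viola [11] and Derksen, Lee and Viola [8] boost partial uniformity on products of quasirandom groups, and [19] passes from near-uniformity of $7n/8$ labels to mixing on $\mathrm{Sym}(n)$. Lemma C.1 is a Fourier estimate of this kind. Gill, Lifshitz, Pyber and Szabó [10] cover alternating groups by conjugates of large sets, after restricting to a coset on which the set is well spread. Lemmas C.3 and C.4 follow their strategy. Theorem 3.4 assumes no uniform distribution, allows arbitrarily small $\varepsilon$, and takes no conjugates or inverses of its factors.

On the graph side, extension of distant edges to a perfect matching was studied in [1]. Haxell-type conditions have been used for disjoint paths, for example in [6]. Repeatedly halving a set of sources is a standard device (see [17]), and the reserved random sets of Appendix B.6 follow [18]. The step particular to our setting is the separation of tokens in a fully occupied stack (Appendices B.3 and B.4). Proposition 3.5 belongs to the theory of even directed cycles [23, 24, 16]. For degree at least four it follows from [24], and our proof uses the doubled triangle of [23].

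**Organisation.** Section 2 fixes the model, Section 3 presents the routing theorem, and Section 4 applies it to ReLU networks. Section 5 discusses what remains open. The appendices contain the proofs.

## 2 Masks, stacks, and the routing question

**Masks and expansion.** A *mask* of width $n$ is a matrix $A\in\{0,1\}^{n\times n}$, viewed as a bipartite graph from its columns to its rows. For $0<\lambda<1$, we call $A$ a *$\lambda$-mask* if it is $m$-regular for some $m\ge1$ and $\sigma_2(A/m)\le\lambda$. It is *Ramanujan* if $m\geq3$ and $\sigma_2(A/m)\le2\sqrt{m-1}/m$. We write

$$\tau=\tau(n,\lambda)=\left\lceil\frac{\log n}{\log(1/\lambda)}\right\rceil .$$

**Stacks.** A *stack* $A_1,\dots,A_L$ has levels $V_0,\dots,V_L$, each a copy of $[n]$, and layer $t$ joins $V_{t-1}$ to $V_t$ according to $A_t$. Let $\mathcal M(A)\subseteq\mathrm{Sym}(n)$ be the set of perfect matchings of $A$. A *routing* chooses one perfect matching in every layer. We picture it as moving $n$ tokens along vertex-disjoint paths. The permutations so obtained form the set

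$$\mathcal R=\mathcal M(A_L)\cdots\mathcal M(A_1).$$

**Definition 2.1** (Transitivity and rearrangeability)**.** A set $S\subseteq\mathrm{Sym}(n)$ is *$k$-transitive* if every injection from a $k$-subset of $[n]$ into $[n]$ extends to a member of $S$. A stack is *$k$-transitive* if $\mathcal R$ is, and *rearrangeable* if $\mathcal R=\mathrm{Sym}(n)$.

A $k$-transitive stack provides more than $k$ disjoint paths, since the other $n-k$ tokens must also get through. Both properties persist when regular layers are added.

**Network model.** We follow [3]. The first hidden layer places $x\in[0,1]^d$ on prescribed neurons. Each later layer computes $h\mapsto\mathrm{ReLU}(Wh+b)$, where $W$ vanishes outside the next mask of a given sequence. The output is an affine function of two prescribed neurons. In a *bounded fan-in network*, every neuron has fan-in and fan-out at most two, and the output reads at most two neurons.

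## 3 Routing every permutation on arbitrary expander masks

**Theorem 3.1** (Expansion implies routing)**.** *For every $0<\rho<1$ there are constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and $0<\lambda\le\rho$, then every stack of at least $C\tau(n,\lambda)$ $\lambda$-masks of width $n$ is rearrangeable.*

The degrees are unrestricted and may vary between layers. In particular, the three-regular masks of [3] route in $O(\log n)$ layers.

**Corollary 3.2** (Ramanujan masks)**.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, every stack of at least $C\log_mn$ Ramanujan masks of degree $m$ and width $n$ is rearrangeable. No stack of fewer than $\log_mn$ masks of degree $m$ is rearrangeable.*

Indeed, $\lambda=2\sqrt{m-1}/m$ satisfies $\lambda\le2\sqrt2/3$ and $\log(1/\lambda)=\Omega(\log m)$. For the lower bound, a token can reach at most $m^L$ neurons in $L$ layers.

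Theorem 3.1 follows from three statements. The first steers a constant fraction of the tokens and lets the rest be scrambled.

**Theorem 3.3** (Steering a constant fraction)**.** *For every $0<\rho<1$ there are $\varepsilon>0$, $C$ and $n_0$ such that, for $n\ge n_0$ and $\lambda\le\rho$, every stack of at least $C\tau$ $\lambda$-masks of width $n$ is $\lfloor\varepsilon n\rfloor$-transitive.*

**How the tokens are steered.** Tokens that are far apart in the stack can be moved independently, because expansion lets us complete their moves to a perfect matching. The chosen tokens may, however, start in dense clusters, where moving one forces the moves of others. We show that no two tokens can be forced to stay close for more than a bounded number of layers. A constant fraction of the remaining tokens can therefore join a well-separated family every few layers. After $O(\log n)$ layers all have joined, and we link them to their destinations (Appendix B).

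The second statement removes the scrambling and does not involve graphs.

**Theorem 3.4** (Products of transitive sets)**.** *For every $0<\varepsilon\le1$ there are $q$ and $n_0$ such that, for $n\ge n_0$, every product of $q$ subsets of $\mathrm{Sym}(n)$, each $\lfloor\varepsilon n\rfloor$-transitive, contains a coset of $\mathrm{Alt}(n)$.*

**How the scrambling is removed.** A bounded product of transitive sets has density at least $C^{-n}$. It therefore contains many permutations that agree outside one set of at most $\varepsilon n$ points. Choosing among these permutes that set and disturbs nothing else, so they act as a large switch. Further transitive factors bring any tokens we wish to such a switch. We use one fixed element from each of these factors, so their scrambling does not depend on the target permutation and only determines the coset (Appendix C).

The third statement excludes the obstruction of the Heawood graph.

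**Proposition 3.5** (Both parities occur)**.** *For every $0<\rho<1$, every $\rho$-mask of sufficiently large width has both an even and an odd perfect matching.*

*Proof of Theorem 3.1.* Take $\varepsilon$ from Theorem 3.3 and $q$ from Theorem 3.4. Then $q$ consecutive blocks of $O(\tau)$ layers route a whole coset of $\mathrm{Alt}(n)$. By Proposition 3.5, one more layer gives both cosets. □

## 4 Exact representation at full width

Routing all $n$ values requires no spare neurons. The same is then true of computation.

**Theorem 4.1** (No loss of width)**.** *Let $0<\lambda\le\rho<1$ and $n\ge n_0(\rho)$, and fix any infinite sequence of $\lambda$-masks of width $n$. The following hold with $C=C(\rho)$.*

1. *Every ReLU network with input dimension $d\le n$, scalar output and $T$ hidden layers of width at most $n$ is represented exactly on $[0,1]^d$ by a network on these masks with at most $C(T+1)n\tau$ hidden layers.*
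2. *Every real $n\times n$ matrix is a product $W_L\cdots W_1$, where $W_t$ is supported on the $t$-th mask and $L\le Cn\tau$.*
3. *For a bounded fan-in network of depth $T$ whose width and input dimension are at most $n/2$, $C(T+1)\tau$ hidden layers suffice. The only parameters used are those of the target and the values $0$ and $1$.*

A masked network is itself a network of width $n$. Hence, with depth unrestricted, masked and dense networks of width $n$ compute the same class of functions on the cube. Part 2 needs at least $n/m$ factors at degree $m$, by counting dimensions, so at bounded degree it is optimal up to a factor $O(\log n)$. Part 3 recovers the representation theorem of [3], with the same width bound and a smaller depth, on arbitrary expander masks.

## 5 Discussion

At large width, a spectral gap guarantees that all values can be routed and that no representable function is lost. Switches need not be built into the mask.

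**Limitations.** Our constants are very large, and the proof gives no efficient routing algorithm. The Heawood graph shows that some lower bound on the width is necessary. Masks are assumed regular. Parts 1 and 2 of Theorem 4.1 do not bound the weights, and none of the results concerns training.

**Open questions.** Is the Heawood graph the only Ramanujan mask that fails to become rearrangeable under repetition? Do $O(1/\varepsilon)$ factors suffice in Theorem 3.4? Does a uniformly random routing through $O(\tau)$ layers produce a nearly uniform permutation?

## AI USE STATEMENT

The proofs and text were produced by a language model. They have not been refereed or formally verified.

## REPRODUCIBILITY STATEMENT

No computation is used. External theorems are stated where they are needed, and all other steps are proved in Section 3 and Appendices A–E.

## A BACKGROUND

Throughout the appendices, $n$ is large in terms of all fixed constants.

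**Expansion.** Let $X$ and $Y$ lie on opposite sides of an $m$-regular $\lambda$-mask, and let $N(X)$ be the neighbourhood of $X$ in that mask. Tanner's bound and the expander mixing lemma state that

$$|N(X)|\ge\frac{|X|}{\lambda^2+(1-\lambda^2)|X|/n},\qquad\left|\frac{e(X,Y)}m-\frac{|X||Y|}n\right|\le\lambda\sqrt{|X||Y|}.\tag{A.1}$$

For a $\rho$-mask, with $\gamma=(1-\rho^2)/4$, the first inequality gives

$$|N(X)|\ge(1+\gamma)\min\{|X|,3n/4\},\qquad |N(X)|>|X|\ \text{ if }0<|X|<n.\tag{A.2}$$

It also gives $m\ge1/(\lambda^2+1/n)$. Masks of degree at most two have $\sigma_2(A/m)\ge\cos(\pi/n)$ [3, Proposition B.4], so our masks have $m\ge3$.

**Matchings.** An $m$-regular mask splits into $m$ edge-disjoint perfect matchings. In particular, every edge lies in a perfect matching.

If a bipartite graph with $n'$ vertices on each side has no perfect matching, Hall's theorem gives sets $X,X'$ on opposite sides, with no edge between them and $|X|+|X'|=n'+1$. We call them a *Hall pair*. Each of the two sets has fewer neighbours than elements.

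For a perfect matching $M$, let $D_M$ be the digraph on the input side with an arc $u\to v$ whenever $u\ne v$ and $u$ is adjacent to $M(v)$. We view a directed cycle $c$ of $D_M$ as a permutation fixing all other points. Then $Mc$ is again a perfect matching. If $M'$ is a perfect matching edge-disjoint from $M$, then $M^{-1}M'$ has no fixed point, and its cycles are directed cycles of $D_M$.

**Theorem A.1** (Haxell [13]; see [12] for this formulation)**.** *Let the vertices of a finite graph be partitioned into classes $\mathcal P_1,\dots,\mathcal P_k$. Suppose that for every nonempty $I\subseteq[k]$ and every $\mathcal D\subseteq\bigcup_{i\in I}\mathcal P_i$ with $|\mathcal D|\le2|I|$, some vertex of $\bigcup_{i\in I}\mathcal P_i$ has no neighbour in $\mathcal D$. Then some independent set contains one vertex from each class.*

## B STEERING A CONSTANT FRACTION OF THE TOKENS

In B.1–B.4, all masks are $\rho$-masks of degree at most $\Delta$, and constants may depend on $\rho$ and $\Delta$. Section B.5 removes the degree bound, and B.6 improves the depth for small $\lambda$.

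Distances are measured in the whole stack, regarded as an undirected graph. A set is *$D$-separated* if its points are pairwise at distance at least $D$. At most $\beta(D)=(2\Delta)^D$ vertices lie at distance less than $D$ from a given vertex. One layer changes the distance between two tokens by at most two. A *path* in the stack has one vertex on each level that it visits. Statements about the next $s$ layers presuppose that these exist.

### B.1 Completing separated moves

Put $R=2\lceil4/\gamma\rceil+5$.

**Lemma B.1** (Distant moves are independent)**.** *Let $Q_1,\dots,Q_k\subseteq V_{t-1}$ have size at most two and be pairwise at distance at least $R$. For any $M_1,\dots,M_k\in\mathcal M(A_t)$, some $M\in\mathcal M(A_t)$ agrees with $M_i$ on $Q_i$ for every $i$.*

*Proof.* The sets $Z_i=Q_i\cup M_i(Q_i)$ are pairwise at distance at least $2r+1$, where $r=\lceil4/\gamma\rceil+1$. Delete them from the layer, and suppose that the rest has no perfect matching. The smaller member of a Hall pair gives a set $X$, with $|X|\le(n+1)/2$, that has fewer than $|X|$ undeleted neighbours. Take such an $X$ minimal under inclusion. Then $X\cup N(X)$ is connected in the original layer.

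Let $j$ be the number of sets $Z_i$ that meet $N(X)$. Clearly $j\ne0$. If only $Z_i$ meets it, then $M_i$ matches $X$ to undeleted vertices, which is impossible. So $j\ge2$. The connected set $X\cup N(X)$ then has at least $r+1$ vertices in each of $j$ disjoint balls of radius $r$, and

$$|X|+|N(X)|\ge j(4/\gamma+2).$$

On the other hand, $(1+\gamma)|X|\le|N(X)|<|X|+2j$. This gives $|X|<2j/\gamma$ and $|X|+|N(X)|<j(4/\gamma+2)$, a contradiction. □

Call two paths *compatible* if their vertices on each level are at distance at least $R$. By Lemma B.1, any pairwise compatible paths between two levels are part of a routing.

### B.2 Steering separated tokens

Put $K=8\beta(R)/\gamma$, choose $s_0$ with $(1+\gamma)^{s_0}\ge K$, and set $D_0=R+2s_0$.

**Lemma B.2** (Spreading and linking)**.** *For every $D$ there are constants $s$, $C$ and $\varepsilon>0$ such that the following hold for every $D_0$-separated tuple $x_1,\dots,x_k\in V_t$ with $k\le\varepsilon n$.*

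*(a) Some routing of the next $s$ layers takes it to a $D$-separated tuple.*

*(b) If $\ell\ge C\log n$ and $y_1,\dots,y_k\in V_{t+\ell}$ is $D_0$-separated, some routing takes each $x_i$ to $y_i$.*

*Proof.* Take $\varepsilon\le\min\{3/(4K),1/(4\beta(D))\}$. For (a), let $\mathcal P_i$ be the set of paths of length $s$ from $x_i$. For (b), let it be the set of paths from $x_i$ to $y_i$. Join two paths from different classes if they are incompatible. In (a), join them also if their last vertices are at distance less than $D$. It suffices to verify the hypothesis of Theorem A.1, so fix $I$ and $\mathcal D$.

Up to level $t+s_0$, paths from different classes are automatically at distance at least $R$. In (b), the same holds from level $t+\ell-s_0$ onwards. On every other level, forbid the vertices at distance less than $R$ from the vertex on that level of some path in $\mathcal D$. This forbids at most $2\beta(R)|I|=\gamma K|I|/4$ vertices per level. By (A.2), a set $X$ on one level with $|X|\ge K|I|/2$ has at least

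$$(1+\gamma/2)\min\{|X|,3n/4\}\tag{B.1}$$

allowed neighbours on either adjacent level. From now on, reaching a vertex means reaching it through allowed vertices. Each $x_i$ reaches at least $K$ vertices on level $t+s_0$, and these sets are disjoint.

(a) Choose $s$ with $(1+\gamma/2)^{s-s_0}>2\beta(D)$. By (B.1), the sources indexed by $I$ together reach more than $2\beta(D)|I|$ vertices on level $t+s$. One of these is at distance at least $D$ from the last vertices of all paths in $\mathcal D$. An allowed path to it has no neighbour in $\mathcal D$.

(b) Choose $h$ with $(1+\gamma/2)^h\ge2$, and let $J\subseteq I$ satisfy $|J|\ge|I|/2$. The sources indexed by $J$ reach at least $K|I|/2$ vertices on level $t+s_0$, and at least $K|I|$ vertices $h$ levels later. Split $J$ into two nearly equal parts. One part reaches at least $K|I|/2$ of these vertices, and we continue with that part. After $\lceil\log_2n\rceil$ repetitions, one source remains. After $h\lceil\log_2n\rceil$ further levels, it reaches at least $3n/4$ vertices on every level.

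Thus, for large $C$, fewer than $|I|/2$ of the sources indexed by $I$ fail to reach $3n/4$ vertices on level $t+\lfloor\ell/2\rfloor$. The same holds backwards from the $y_i$. For some $i\in I$ both ends succeed, and their reachable sets meet. This gives a path in $\mathcal P_i$ with no neighbour in $\mathcal D$. □

### B.3 Separating two tokens

We first consider a single mask. Call a nonempty set $X$ on either side *tight* if $|X|\le3n/4$ and $|N(X)|=|X|+1$. By (A.2), a tight set has at most $1/\gamma$ elements.

If $X_1$ and $X_2$ are tight and their neighbourhoods meet, then $X_1\cup X_2$ is tight. Indeed, $|N(X_1)\cap N(X_2)|\ge|X_1\cap X_2|+1$, whether or not $X_1\cap X_2$ is empty. Hence $|N(X_1\cup X_2)|\le|X_1\cup X_2|+1$, while $|X_1\cup X_2|\le2/\gamma\le3n/4$.

**Lemma B.3** (Forced moves come from tight sets)**.** *Let $x$ be an input, and let $Y$ be a set of at most $n/2$ other inputs. Suppose that, as $M$ ranges over the perfect matchings, $M(x)$ determines the set $M(Y)$. Then for every $y\in Y$ there is a tight set $T$ of outputs with $x,y\in N(T)$.*

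*Proof.* Fix $M$. A directed cycle $c$ of $D_M-x$ has $Mc(x)=M(x)$, so $c(Y)=Y$. The strong component of $y$ in $D_M-x$ therefore lies in $Y$.

Let $O$ be the set reachable from $y$ in $D_M-x$, and let $I$ be the set from which $y$ is reachable there. Since $|O\cap I|\le n/2$, one of them has at most $3n/4$ elements. By construction,

$$N(O)\subseteq M(O)\cup\{M(x)\},\qquad N(M(I))\subseteq I\cup\{x\},$$

and (A.2) forces equality in both. If $|I|\le3n/4$ for some $M$, take $T=M(I)$.

Otherwise, every $M$ gives a tight set $O$ with $y\in O$, $x\notin O$ and $M(x)\in N(O)$. The union $X$ of these sets is tight. Every edge at $x$ lies in a perfect matching, so $N(x)\subseteq N(X)$. Thus $|N(X\cup\{x\})|=|X\cup\{x\}|$, contradicting (A.2). □

**Lemma B.4** (No set moves as a block)**.** *If $Z$ is a set of inputs with $2\le|Z|<n$, then two of its images under perfect matchings are neither equal nor disjoint.*

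*Proof.* Suppose otherwise. Split the mask into $m\ge3$ edge-disjoint perfect matchings. Their images of $Z$ are not all equal, since $|N(Z)|>|Z|$. We can therefore name three of them so that $M_2(Z)$ is disjoint from $M_1(Z)\cup M_3(Z)$.

A directed cycle $c$ of $D_{M_1}$ that has an arc leaving $Z$ satisfies $c(Z)\cap Z=\emptyset$. It therefore passes through all of $Z$. Fix $y\in Z$, and let $c_2,c_3$ be the cycles through $y$ of $M_1^{-1}M_2$ and $M_1^{-1}M_3$. Then $c_2$ passes through all of $Z$. The cycle $c_3$ passes through some $x\in Z\setminus\{y\}$, whether or not $c_3(y)\in Z$.

Follow $c_2$ from $x$ to $y$, and then $c_3$ from $y$ to $x$. This closed walk contains a directed cycle $c$ through $x$. It satisfies $M_1c(x)=M_2(x)$ and $M_1c(y)\in\{M_1(y),M_3(y)\}$. Hence $M_1c(Z)$ meets $M_2(Z)$ without being equal to it, a contradiction. □

**Lemma B.5** (Two tokens can be separated)**.** *There is a constant $s_1$ such that, for any two distinct vertices of $V_t$, some routing of at most $s_1$ layers takes them to distance at least $D_0$.*

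*Proof.* Put $r=\lceil1/\gamma\rceil+1$ and $s_1=\beta(D_0)^{r+1}$, and suppose the claim fails. For $0\le u\le s_1$, let $H_u$ be the graph on $V_{t+u}$ whose edges are the pairs of positions that the two tokens can occupy together. Its degrees are less than $\beta(D_0)$. Every perfect matching of the next layer embeds $H_u$ into $H_{u+1}$.

Let $\Psi_u$ be the largest sum of $H_u$-degrees over a ball of radius $r$ in $H_u$. These integers are nondecreasing in $u$ and lie in $[1,s_1]$. Hence $\Psi_u=\Psi_{u+1}$ for some $u<s_1$. Let $Z$ be a ball attaining $\Psi_u$, so that $|Z|\ge2$. No perfect matching $M$ of the next layer can increase the degree of a vertex of $Z$. Therefore

$$M(N_{H_u}(x))=N_{H_{u+1}}(M(x))\qquad\text{for all }x\in Z\text{ and all }M.\tag{B.2}$$

By Lemma B.3, the two ends of every edge of $H_u$ inside $Z$ lie in the neighbourhood of a tight set. Taking unions along a spanning tree of $Z$ gives one tight set $T$ with $Z\subseteq N(T)$. So $|Z|\le r$.

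A ball of radius $r$ with at most $r$ vertices is a whole component. By (B.2), every image $M(Z)$ is then a component of $H_{u+1}$. These images are pairwise equal or disjoint, contradicting Lemma B.4. □

### B.4 Separating all chosen tokens

**Proposition B.6** (Bounded degree)**.** *There are $C$ and $\varepsilon>0$ such that every stack of at least $C\log n$ $\rho$-masks of degree at most $\Delta$ is $\lfloor\varepsilon n\rfloor$-transitive.*

*Proof.* Put $D=2(D_0+2s_1)$, and take $s$ and $\varepsilon$ from Lemma B.2. Consider at most $\varepsilon n$ chosen tokens on $V_0$. We keep them divided into a $D$-separated set $Q$, initially empty, and a remainder $F$.

In one round, take a maximal $D$-separated subset $F'\subseteq F$. It has at least $|F|/\beta(D)$ elements. Pair $x\in F'$ with $y\in Q$ if their distance is less than $D/2$. No token lies in two pairs. Assign to each paired $x$ a time $u(x)\le s_1$ at which Lemma B.5 separates its pair, and put $u(x)=0$ for unpaired $x$. Let $F''$ consist of the members of $F'$ with the most frequent time $u$.

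Divide $Q\cup F''$ into the pairs it contains and singletons. Different groups start at distance at least $D/2$. For $u$ layers they remain at distance at least $D/2-2s_1=D_0\ge R$, however they move. By Lemma B.1, all pairs can follow their separating routings at once. After these $u$ layers, $Q\cup F''$ is $D_0$-separated. Lemma B.2(a) makes it $D$-separated in $s$ more layers, and it becomes the new $Q$.

A round uses at most $s_1+s$ layers and removes at least a fraction $1/((s_1+1)\beta(D))$ of $F$. After $O(\log n)$ layers, all chosen tokens are $D$-separated. Apply the same argument backwards from their destinations on the last level, using the transposed masks. Lemma B.2(b) joins the two separated tuples in the required order. □

### B.5 Reducing the degree

**Lemma B.7.** *For every $0<\rho<1$ there is $\Delta$ such that every $\rho$-mask contains a $\frac{1+\rho}2$-mask of the same width and degree at most $\Delta$.*

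*Proof.* We use the standard iteration of the following theorem [15, Corollary 1.5]. If $\sum u_iu_i^*=I$ and $\|u_i\|^2\le\delta$ for all $i$, the vectors can be split into two parts, each with $\|\sum u_iu_i^*\|\le(1/\sqrt2+\sqrt\delta)^2$.

Let a graph have Laplacian $\mathsf L$ with second smallest eigenvalue $\mu\ge1$. Apply the theorem on $\mathbf1^\perp$ to the vectors $\mathsf L^{-1/2}(e_x-e_y)$, one for each edge $xy$, with $\delta=2/\mu$. It splits the edges into two graphs. Their Laplacians sum to $\mathsf L$, so both lie between $\frac12(1-8/\sqrt\mu)\mathsf L$ and $\frac12(1+8/\sqrt\mu)\mathsf L$.

Put $g=1-\rho$ and $\eta=g^2/100$. A $\rho$-mask of degree $m>\Delta$ has $\mu\ge gm$. Halve it $j$ times, where $a=2^{-j}m\in(\Delta/2,\Delta]$. While the accumulated relative error is at most $1/2$, step $i$ contributes $O(\sqrt{2^i/(gm)})$. These errors sum to $O(1/\sqrt{g\Delta})$. For large $\Delta$ we obtain a spanning subgraph $H$ with

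$$(1-\eta)2^{-j}\mathsf L\preceq\mathsf L_H\preceq(1+\eta)2^{-j}\mathsf L.$$

Its degrees lie in $[(1-\eta)a,(1+\eta)a]$, and $\mu(H)\ge(1-\eta)ga$.

We claim that $H$ has a $k$-regular spanning subgraph, where $k=\lfloor(1-16\eta/g)a\rfloor$. Let $V,V'$ be its sides. By max-flow min-cut, it suffices to show

$$e:=e_H(X,V'\setminus Y)\ge ku\qquad\text{for }X\subseteq V,\ Y\subseteq V'\text{ with }u:=|X|-|Y|>0.$$

Replacing $(X,Y)$ by $(V'\setminus Y,V\setminus X)$ and exchanging the sides if necessary, we may assume that $v:=|X|+|Y|\le n$. Put $e'=e_H(V\setminus X,Y)$. The eigenvalue bound and the degree bounds give

$$e+e'\ge\mu(H)v/2\ge gav/4,\qquad e-e'\ge au-\eta av.$$

Adding these yields $e\ge gav/16$. The second inequality then gives $e\ge au-16\eta e/g$, so $e\ge ku$.

Passing to this subgraph deletes at most $17\eta a/g+1\le0.18\,ga$ edges at each vertex. This changes the Laplacian by at most $0.36\,ga$ in norm. The subgraph therefore has $\mu\ge gk/2$, and its normalised second singular value is at most $1-g/2$. □

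### B.6 Strong expanders

**Proposition B.8.** *There is an absolute constant $\lambda_0>0$ such that, for $\lambda\le\lambda_0$ and $n$ larger than an absolute constant, every stack of $10\tau+1$ $\lambda$-masks is $\lfloor n/64\rfloor$-transitive.*

*Proof.* Take $\lambda_0\le1/256$. The mixing inequality in (A.1) has two consequences for sets on adjacent levels. Any two sets of size at least $n/32$ are joined by an edge. Moreover, if every vertex of $X$ has at least one eighth of its neighbours in that layer in $Y$, then

$$|Y|\ge\min\{|X|/\lambda,\ n/16\}.\tag{B.3}$$

Indeed, $|Y|\le n/16$ implies $|X|/16\le\lambda\sqrt{|X||Y|}$.

*Reserved sets.* There are sets $U_t\subseteq V_t$ such that every vertex on an adjacent level has between $1/8$ and $3/8$ of its $V_t$-neighbours in $U_t$. To see this, choose each vertex of $V_t$ independently with probability $1/4$. Let $m,m'$ be the degrees of the adjacent layers, which are as large as we wish for small $\lambda_0$ and large $n$. The requirement at a vertex of degree $m$ fails with probability at most $2e^{-m/32}$. This event depends on at most $m^2$ events of its own kind and $mm'$ of the other kind. The general Lovász local lemma applies with weights $e^{-m/64}$ and $e^{-m'/64}$, since

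$$(1-e^{-m/64})^{m^2}(1-e^{-m'/64})^{mm'}\ge2e^{-m/64}$$

for all large $m,m'$, and symmetrically.

*Entering the reserved sets.* Let $Q\subseteq V_t$ hold the chosen tokens, with $|Q|\le n/64$, and put $F=Q\setminus U_t$. Let $B\subseteq V_{t+1}$ be the set of vertices with at least one eighth of their $V_t$-neighbours in $F$. By (B.3), $|B|\le\lambda|F|$.

Delete the edges from $Q$ to $V_{t+1}\setminus(U_{t+1}\cup B)$. Every input keeps at least one eighth of its edges, and every output keeps at least half. If the remaining graph had a Hall pair, with $X$ on the input side, then (B.3) would give $|X|,|X'|>n/16$. An undeleted edge would then join $X\setminus Q$ to $X'$, which is impossible. So there is a perfect matching, and it leaves at most $\lambda|F|$ chosen tokens outside $U_{t+1}$.

After $\tau$ layers, all chosen tokens lie in a reserved set. Do the same backwards from the destinations.

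*Linking.* It remains to cross $8\tau+1$ layers. Apply Theorem A.1 to the paths inside the reserved sets that have the prescribed ends. Two paths from different classes are joined if they share a vertex. Given $I$ and $\mathcal D$, forbid the interior vertices of the paths in $\mathcal D$. These number at most $2|I|\le n/32$ per level. By (B.3), a set $X$ with $|X|\ge4\lambda|I|$ has at least

$$\min\{|X|/(2\lambda),\ n/32\}\ge2|I|$$

allowed reserved neighbours on either adjacent level.

Start from any set of at least $|I|/2$ of the sources indexed by $I$. After each layer, split the current sources into $\lfloor1/(2\lambda)\rfloor\ge\lambda^{-1/2}$ nearly equal parts, and keep a part that reaches at least $4\lambda|I|$ vertices. After $2\tau$ layers one source remains, and after $2\tau$ more it reaches at least $n/32$ vertices. Thus fewer than half of the sources fail to do so, and the same holds backwards. For some $i\in I$ both ends succeed, and an edge of the middle layer completes a path with no neighbour in $\mathcal D$. This gives vertex-disjoint paths for all chosen tokens.

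*Completion.* Delete the vertices of these paths. In each layer, every remaining vertex keeps at least $5/8$ of its edges. Both members of a Hall pair would have more than $n/16$ elements by (B.3), and would therefore be joined by an edge. Hence the paths extend to a routing. □

*Proof of Theorem 3.3.* For $\lambda\le\lambda_0$, use Proposition B.8. Otherwise $\log n=O(\tau)$, and we apply Lemma B.7 to every layer and then use Proposition B.6. □

## C PRODUCTS OF TRANSITIVE SETS

For a finite group $G$ and an irreducible unitary representation $\pi$ of dimension $d_\pi$, write $\widehat f(\pi)=\sum_gf(g)\pi(g)$. With $\|\cdot\|_F$ the Frobenius norm, Plancherel's identity is

$$\sum_\pi d_\pi\|\widehat f(\pi)\|_F^2=|G|\sum_g|f(g)|^2.$$

The Fourier coefficients of a probability measure have operator norm at most one. In this appendix, *transitive* means $\lfloor\varepsilon n\rfloor$-transitive.

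### C.1 A bounded product is exponentially dense

**Lemma C.1** (From two coordinates to three)**.** *Let $G=G_1\times G_2\times G_3$ have $\mathrm{cl}(G)$ conjugacy classes, and let $Y_1,\dots,Y_{18}\subseteq G$. Suppose that the projection forgetting coordinate $a\bmod3$ is injective on $Y_a$, with image of density at least $1/\Lambda$. Then*

$$|Y_{18}\cdots Y_1|\ge\frac{|G|}{\mathrm{cl}(G)\,\Lambda^6}.$$

*Proof.* Let $\mu_a$ be uniform on $Y_a$, and put $\nu=\mu_{18}*\dots*\mu_1$. Consider $\pi=\pi_1\otimes\pi_2\otimes\pi_3$, with factor dimensions $d_1,d_2,d_3$. Say that $d_3$ is the smallest, the other cases being symmetric.

For $a\equiv3\pmod 3$, write $Y_a=\{(h,\phi(h)):h\in Y\}$ with $Y\subseteq G_1\times G_2$. Apply Plancherel's identity on $G_1\times G_2$ to each function $h\mapsto1_Y(h)\pi_3(\phi(h))_{uv}/|Y|$, keep the term $\pi_1\otimes\pi_2$, and sum over $u,v$. This gives

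$$d_1d_2\|\widehat\mu_a(\pi)\|_F^2\le\Lambda d_3,\qquad\text{hence}\qquad\|\widehat\mu_a(\pi)\|_{\rm op}^2\le\Lambda d_\pi^{-1/3}.$$

Six of the eighteen factors satisfy this bound. Therefore $d_\pi\|\widehat\nu(\pi)\|_F^2\le d_\pi^2\|\widehat\nu(\pi)\|_{\rm op}^2\le\Lambda^6$. Summing over $\pi$ gives $|G|\sum_g\nu(g)^2\le\mathrm{cl}(G)\Lambda^6$. By Cauchy–Schwarz, the support of $\nu$ has at least $1/\sum_g\nu(g)^2$ elements. □

**Lemma C.2** (Exponential density)**.** *There are $p$ and $C$, depending only on $\varepsilon$, such that every product of $p$ transitive sets has at least $n!\,C^{-n}$ elements.*

*Proof.* Let $P(j,p,C)$ be the following statement: for every $T\subseteq[n]$ with $|T|\le j$, every product of $p$ transitive sets has at least $|T|!\,C^{-n}$ distinct restrictions to $T$. Then $P(\lfloor\varepsilon n\rfloor,1,1)$ holds. We show that

$$P(j,p,C)\ \Longrightarrow\ P\big(3\lfloor j/2\rfloor,\ 18p,\ 6(4C)^6\big).$$

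A number of applications bounded in terms of $\varepsilon$ then reaches $j\ge n$.

Group the $18p$ factors into consecutive products $X_1,\dots,X_{18}$ of $p$ factors each, with $X_1$ acting first. Split $T$ into parts $T_1^0,T_2^0,T_3^0$ of size at most $\lfloor j/2\rfloor$.

Suppose that the triple $(T_i^{a-1})_{i\le3}$ has been defined, and let $U$ be the union of its two parts with $i\not\equiv a\pmod3$. Choose at least $|U|!\,C^{-n}$ elements of $X_a$ with distinct restrictions to $U$. At least a fraction $4^{-n}$ of them send the triple to one and the same triple of sets, which we call $(T_i^a)_{i\le3}$.

Identify each $T_i^a$ with $T_i^0$ by a fixed bijection. The selected restrictions become subsets $Y_a$ of $G=\prod_i\mathrm{Sym}(T_i^0)$, and they satisfy Lemma C.1 with $\Lambda=(4C)^n$. Distinct elements of $Y_{18}\cdots Y_1$ give distinct restrictions to $T$. Since $|G|\ge|T|!\,3^{-n}$ and $\mathrm{cl}(G)\le2^n$, the implication follows. □

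### C.2 Spread sets of small support

Let $|B|=b$. A nonempty set $W\subseteq\mathrm{Sym}(B)$ is *$\kappa$-spread* if, for every $j$, each injection from a $j$-subset of $B$ into $B$ is extended by at most a fraction $\kappa^j(b-j)!/b!$ of $W$. For $B\subseteq[n]$, elements of $\mathrm{Sym}(B)$ fix all points outside $B$.

**Lemma C.3** (Spread sets of most sizes)**.** *Let $C,\kappa>1$, and let $X\subseteq\mathrm{Sym}(n)$ consist of at least $n!\,C^{-n}$ permutations of one parity. For all but at most $n\log C/\log\kappa$ values $b\in[n]$, there are a $b$-set $B$, a $\kappa$-spread set $W\subseteq\mathrm{Alt}(B)$ and a permutation $g$ with $gW\subseteq X$.*

*Proof.* Let $\delta(b)$ be the largest density of $X$ in a coset $g\,\mathrm{Sym}(B)$ with $|B|=b$. By averaging, $\delta$ is nonincreasing. Thus $f(b)=\kappa^b\delta(b)$ satisfies

$$f(0)=1,\qquad f(b)\le\kappa f(b-1),\qquad f(n)\ge(\kappa/C)^n.$$

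Call $b$ a record if $f(b)\ge f(b')$ for all $b'\le b$. The running maximum of $f$ grows only at records, and by a factor of at most $\kappa$. So there are at least $n-n\log C/\log\kappa$ records in $[n]$.

At a record, take a densest coset, with $g\in X$, and write its intersection with $X$ as $gW$. Then $W\subseteq\mathrm{Alt}(B)$ and $|W|=\delta(b)b!$. Prescribing $j$ values leaves at most $\delta(b-j)(b-j)!\le\kappa^j\delta(b)(b-j)!$ elements. □

We use two published facts about the irreducible characters $\chi_\alpha$ of $\mathrm{Sym}(b)$. Here $\alpha$ is a partition of $b$, with first row $\alpha_1$ and first column $\alpha_1'$, and $d_\alpha=\chi_\alpha(1)$. Roichman [22] proved that there are absolute constants $c_0>0$ and $0<q_0<1$ such that, for $b>4$,

$$|\chi_\alpha(w)|\le d_\alpha\max\{\alpha_1/b,\ \alpha_1'/b,\ q_0\}^{c_0|\mathrm{supp}(w)|}.\tag{C.1}$$

Liebeck and Shalev [14] proved that

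$$\sum_\alpha d_\alpha^{-1}\to2\qquad(b\to\infty).\tag{C.2}$$

**Lemma C.4** (Covering by conjugates)**.** *For every $\kappa>1$ there is $r$ such that, for large $b$ and any $\kappa$-spread sets $W_1,\dots,W_r\subseteq\mathrm{Alt}(b)$, there are $g_i\in\mathrm{Sym}(b)$ with*

$$(g_rW_rg_r^{-1})\cdots(g_1W_1g_1^{-1})=\mathrm{Alt}(b).$$

*Proof.* Let $\mu$ be uniform on one of the sets. We first show that, for some $c=c(\kappa)>0$ and every $\alpha$ with $d_\alpha>1$,

$$\|\widehat\mu(\alpha)\|_F^2\le d_\alpha^{1-c}.\tag{C.3}$$

Since $\mu$ is supported on even permutations, transposing $\alpha$ changes neither side. Assume therefore that $\alpha_1\ge\alpha_1'$, and put $j=b-\alpha_1\geq1$.

By Young's rule, $\alpha$ occurs in the action on ordered $j$-tuples of distinct points. There $\mu$ acts by a stochastic matrix of order $b!/(b-j)!$ with entries at most $\kappa^j(b-j)!/b!$. Hence $\|\widehat\mu(\alpha)\|_F^2\le\kappa^j$. If $d_\alpha\ge\kappa^{2j}$, this proves (C.3) for any $c\le1/2$.

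Now suppose that $d_\alpha<\kappa^{2j}$. When $j\le b/2$, counting the standard tableaux whose first row begins $1,\dots,j$ gives $d_\alpha\ge\binom{b-j}j\ge(b/(2j))^j$. So $j>b/(2\kappa^2)$ in all cases. For independent $x,y$ with law $\mu$,

$$\|\widehat\mu(\alpha)\|_F^2=\mathbb E\,\chi_\alpha(x^{-1}y).$$

By spreadness and a union bound, $x^{-1}y$ has at least $u=\lceil b/2\rceil$ fixed points with probability at most $\kappa^u/u!$. Outside this event we apply (C.1), obtaining

$$\frac{\|\widehat\mu(\alpha)\|_F^2}{d_\alpha}\le\frac{\kappa^u}{u!}+\max\Big\{1-\frac1{2\kappa^2},\ q_0\Big\}^{c_0b/2}\le e^{-c_1b}$$

for large $b$, with $c_1=c_1(\kappa)>0$. Since $d_\alpha<\kappa^{2b}$, this proves (C.3).

Take $r\ge6/c$ and independent uniform $g_i$. Let $\nu$ be the convolution of the conjugated uniform measures. Schur orthogonality gives $\mathbb E_g\|P\pi(g)Q\|_F^2=\|P\|_F^2\|Q\|_F^2/d_\pi$ for fixed matrices $P,Q$. The elements $g_{i+1}^{-1}g_i$ are independent and uniform, so $\mathbb E\|\widehat\nu(\alpha)\|_F^2\le d_\alpha^{1-cr}$.

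By Fourier inversion, every even permutation $w$ satisfies

$$|b!\,\nu(w)-2|\le\sum_{d_\alpha>1}d_\alpha^{3/2}\|\widehat\nu(\alpha)\|_F.$$

The right side does not depend on $w$. Its expectation is at most $\sum_{d_\alpha>1}d_\alpha^{-1}$, which tends to zero by (C.2). For some choice of the $g_i$, the measure $\nu$ is therefore positive on all of $\mathrm{Alt}(b)$. □

### C.3 Proof of Theorem 3.4

We recall a standard factorisation. If $|X\cap Y|\ge\max\{2,|Y\setminus X|\}$, then

$$\mathrm{Alt}(X\cup Y)=\mathrm{Alt}(X)\,\mathrm{Alt}(Y)\,\mathrm{Alt}(X).$$

To realise an even permutation, first move the tokens in $X$ that are destined for $Y\setminus X$ into $X\cap Y$. Next fill $Y\setminus X$ correctly, and then finish inside $X$. A transposition in $X\cap Y$ makes each of the first two steps even, and the third is then even too. Adding up to $\lfloor b/2\rfloor$ points at a time shows that, for $\varepsilon n/2\le b\le n$, the group $\mathrm{Alt}(n)$ is a product of $N=N(\varepsilon)$ subgroups $\mathrm{Alt}(B)$ with $|B|=b$.

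By Lemma C.2, after enlarging $C$, every product of $p$ transitive sets contains at least $n!\,C^{-n}$ permutations of one parity. Put $\kappa=C^{8/\varepsilon}$, take $r$ from Lemma C.4, and set $t=2Nr$ and $q=t(p+1)$. Write the given product as

$$X_tS_t\cdots X_1S_1,$$

where each $S_i$ is one transitive set and each $X_i$ is a product of $p$ of them.

For each $X_i$, Lemma C.3 excludes at most $\varepsilon n/8$ sizes. This is at most half of the integers in $[\varepsilon n/2,\varepsilon n]$. Some size $b$ in this interval is therefore available for at least $Nr$ indices. Select exactly $Nr$ such indices. For each of them, choose $g_iW_i\subseteq X_i$ with $W_i\subseteq\mathrm{Alt}(B_i)$ $\kappa$-spread and $|B_i|=b$. For the other indices, take $B_i=\emptyset$, $W_i=\{1\}$ and any $g_i\in X_i$.

Apply Lemma C.4 to $N$ consecutive groups of $r$ selected sets, one group for each factor in the factorisation of $\mathrm{Alt}(n)$. This gives injections $\iota_i:B_i\to[n]$ such that the copies $W_i'=\iota_iW_i\iota_i^{-1}$, extended by the identity, satisfy

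$$W_t'\cdots W_1'=\mathrm{Alt}(n).$$

Put $h_0=1$. Since $|B_i|\le\varepsilon n$, we can choose successively $s_i\in S_i$ such that $s_ih_{i-1}\iota_i$ is the identity on $B_i$, and set $h_i=g_is_ih_{i-1}$. Then $g_iW_is_ih_{i-1}=h_iW_i'$. By induction,

$$X_tS_t\cdots X_1S_1\ \supseteq\ h_tW_t'\cdots W_1'=h_t\,\mathrm{Alt}(n).\qquad\square$$

## D PERFECT MATCHINGS OF BOTH PARITIES

*Proof of Proposition 3.5.* Fix a perfect matching $M$. It suffices to find a directed cycle $c$ of even length in $D_M$, since $M$ and $Mc$ then have opposite signs.

Let $P(u,v)=1/m$ if $u$ is adjacent to $M(v)$, and $P(u,v)=0$ otherwise. This matrix is doubly stochastic, and its walks are walks in $D_M$ with pauses. For $t\ge h:=\lceil\log(2n)/\log(1/\rho)\rceil$, every entry of $P^t$ lies in $[1/(2n),3/(2n)]$.

*A random copy of a doubled triangle.* Take six vertices $a^-,a^+$ for $a\in\{1,2,3\}$, with the nine arcs $a^-\to a^+$ and $a^+\to b^-$ for $a\ne b$. Subdivide each arc into a path of length $12h$. Map the six vertices to independent uniform vertices of $D_M$. Map each subdivided arc, independently, to a $P$-walk conditioned on its ends. Given one end of an arc, the law of its walk is at most twice the law of an unconditioned forward or backward walk.

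Consider two points at undirected distance at least $2h$ in the subdivided graph. They have the same image with probability at most $3/n$. If they lie on one arc, this follows from the bound on $P^t$. If their arcs share an end, one point is at least $h$ steps from that end, and we condition on the other point's arc. If their arcs share no end, we condition on one arc and on the end of the second arc farther from its point.

There are $O(h^2)=o(n)$ pairs of points. We may therefore fix an outcome in which only points at distance less than $2h$ have equal images.

*Extracting five cycles.* Erase the loops of the walk along $a^-\to a^+$, by repeatedly jumping to the last visit of the current vertex and taking one step. The first retained time is less than $2h$, and consecutive retained times differ by at most $2h$. So the resulting simple path has a vertex $r_a$ whose retained time lies in $[5h,7h]$. Let $I_a$ and $O_a$ be the parts of this path before and after $r_a$. Let $F_{ab}$ be the image of the arc $a^+\to b^-$.

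For $a\ne b$, there is a simple directed path $Q_{ab}$ from $r_a$ to $r_b$ with interior in

$$X_{ab}=O_a\cup F_{ab}\cup I_b.$$

The sets $I_a$, $\{r_a\}$ and $O_a$ are disjoint. The vertices of $I_a\cup\{r_a\}$ are images of points at distance at least $5h$ from $a^+$, and those of $O_a\cup\{r_a\}$ are images of points at distance at least $5h$ from $a^-$. Arcs with no common end have disjoint images. It follows that $X_{ab}$ avoids $r_1,r_2,r_3$, and that $X_{ab}\cap X_{a'b'}=\emptyset$ whenever $a\ne a'$ and $b\ne b'$. Hence

$$Q_{12}Q_{21},\quad Q_{13}Q_{31},\quad Q_{23}Q_{32},\quad Q_{12}Q_{23}Q_{31},\quad Q_{13}Q_{32}Q_{21}$$

are simple directed cycles. Every $Q_{ab}$ occurs exactly twice in this list, so the five lengths have an even sum. At least one of them is even. □

## E PROOF OF THE REPRESENTATION THEOREM

*Proof of Theorem 4.1.* Regard the $n$ activations as registers $z_1,\dots,z_n$. By Theorem 3.1, any $S=O(\tau)$ consecutive layers, with $S$ large enough, can put the registers in any prescribed positions. They use weights $0$ and $1$, and ReLU leaves the nonnegative values unchanged.

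A *round* partitions the registers into singletons and ordered pairs. A singleton is updated by $z_v\leftarrow\mathrm{ReLU}(\alpha z_v+c)$. A pair $(u,v)$ keeps $z_u$ and performs

$$z_v\leftarrow\mathrm{ReLU}(\alpha z_v+\beta z_u+c).$$

The coefficients may differ between updates.

Every round can be carried out in $2(S+1)$ layers. To see this, take edge-disjoint perfect matchings $M,M'$ of a mask. The cycles of $M^{-1}M'$ contain at least $n/3$ vertex-disjoint arcs $u\to v$, and for each such arc the neuron $M(v)$ reads both $u$ and $v$. Route half of the pairs, rounded up, to these arcs. Update them in one layer while carrying all other registers along $M$. Repeat for the remaining pairs and the singletons.

*Part 2.* Omit ReLU and the biases from the rounds. Gaussian elimination writes any square matrix as a product of a permutation matrix, a lower triangular matrix and an upper triangular matrix $U$. To apply $U$, use the operations

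$$(i,i):\ z_i\leftarrow U_{ii}z_i,\qquad(i,j):\ z_i\leftarrow z_i+U_{ij}z_j\quad(i<j),$$

and perform operation $(i,j)$ in round $i+j-1$. Operations in one round involve disjoint registers. Register $j$ first changes in operation $(j,j)$. This comes after every $(i,j)$ with $i<j$ and before every $(j,l)$ with $l>j$. So $2n-1$ rounds compute $Uz$. The lower triangular factor is treated symmetrically, and a final routing applies the permutation and restores the positions.

*Part 1.* Pad the target to width $n$, and apply each of its weight matrices as in Part 2. All intermediate values are bounded on the cube, say by $\Omega$ in magnitude. Store each updated value with the offset $\Omega$, and use the biases to cancel the known offsets of its inputs. ReLU then acts as the identity throughout the multiplication. One further round removes the offsets, adds the target's biases and applies its ReLU. The output functional is one more matrix, whose offset is removed by the readout. This takes $O((T+1)n)$ rounds.

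*Part 3.* Two rounds simulate one layer of the target. The first copies each of its at most $n/2$ activations into a spare register. Each activation is read at most twice, so every new neuron can be given its own pair of registers containing its inputs. Unused registers, with weight zero, complete the pairs where necessary. The second round computes the new neurons. A final routing brings the output values to the readout. Only the target's parameters and the values $0$ and $1$ are used. □
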